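# Statistical and Computational Limits of Causal Distribution Learning with Confounded Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal distribution learning estimates the joint distribution of $n$ variables, before or after an intervention, from observational samples. Suppose that each variable takes $K$ values and has at most $d$ observed parents, and that latent confounders tie the variables into components of size at most $k$. Published sample bounds grow at least as $K^{kd}$, whereas the published lower bound grows as $K^d$. Bhattacharyya et al. (2020) asked to close this gap. We show that neither order is correct. For accuracy $\varepsilon$ in total variation and $s=n/\varepsilon^2$, the minimax sample complexity is
$$s\cdot\min\big\{K^{k+d}s,\ (1+(K-1)K^d)^k\big\},$$
divided by the positivity parameter in the case of an intervention. This is tight up to logarithmic factors for every fixed $k$. For growing $k$ it remains tight outside an explicit window, inside which our bounds differ by at most a further factor $(K/(K-1))^k$. We also give a polynomial-time algorithm whose sample size depends on $d$ through $K^{d\lceil k/2\rceil}$. Under the noisy $k$-XOR hypothesis, efficient algorithms cannot beat the exponent $dk/2$.

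## 1. Introduction

An interventional distribution describes how a system behaves after we set one of its variables from the outside. Experiments are often infeasible, so investigators try to learn this distribution from passive observations. Graphical criteria tell us when infinitely many observations suffice (Tian and Pearl, 2002). They do not tell us how many we need.

Consider $k$ genes, each controlled by $d$ measured regulators with $K$ expression levels. Without confounding, we learn one table with $K^d$ rows per gene. If unmeasured factors also act on the genes, then the tables merge into a single table with $K^{kd}$ rows. Existing algorithms estimate this table row by row. They therefore need $n^{\Theta(\log n)}$ samples for $n$ binary variables as soon as $k$ and $d$ are logarithmic in $n$.

It has been unclear whether this cost is real. Bhattacharyya et al. (2020) learn the effect of a single-variable intervention from $\widetilde O(K^{2kd}n/(\alpha^k\varepsilon^2))$ samples, where $\alpha$ measures positivity. They prove a lower bound of $\Omega(K^dn/(\alpha\varepsilon^2))$ and pose the gap as an open question. Bhattacharyya et al. (2021) obtain $K^{kd+d+2k}$ in the term that grows with $n$, and again ask for a better dependence on the parameters.

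> This paper makes three contributions.
> - We show that $\widetilde O(K^{k+d}n^2/(\alpha\varepsilon^4))$ samples suffice, so the product $kd$ can be replaced by the sum $k+d$.
> - We prove a lower bound showing that the factor $n^2/\varepsilon^4$ is necessary. Together with a second upper bound, this determines the minimax rate.
> - We show that efficient algorithms face a different exponent, $kd/2$. We attain it for even $k$ and prove it optimal under a standard hardness assumption.

Appendix 9.2 discusses related work.

## 2. Causal Bayesian Networks

Let $X_1,\dots,X_n$ take values in $[K]=\{1,\dots,K\}$, where $K\ge2$. They are indexed in a topological order of a directed acyclic graph (DAG) on $V=[n]$. Each variable obeys
$$X_i=f_i\big(X_{\mathrm{pa}(i)},\ \text{latent parents of } i\big),$$
where $\mathrm{pa}(i)$ contains at most $d$ observed parents and $d\geq 1$. The latent variables are mutually independent, have no parents and have arbitrary state spaces. Private noise counts as a latent variable with one child.

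Join two vertices when they share a latent parent. The resulting connected components are the *c-components*, and we assume that each has at most $k$ vertices. We write $\mathcal P$ for the set of all distributions of $X$ that arise in this way, over all such graphs. Our upper bounds allow latent variables with up to $k$ children. Our lower bounds use at most two, so they hold in the semi-Markovian setting of the papers above.

Fixing the latent variables turns $f_i$ into a table $F_i:[K]^{\mathrm{pa}(i)}\to[K]$, called the *response function* of $X_i$ (Balke and Pearl, 1994). The tuples $F_S=(F_i)_{i\in S}$ of distinct c-components $S$ are independent. Conversely, any independent laws for these tuples define a member of $\mathcal P$.

For $A\subseteq V$ and $x\in[K]^n$, put
$$Q_A(x)=\Pr\big[F_i(x_{\mathrm{pa}(i)})=x_i\text{ for all }i\in A\big].$$
Given the response functions and $x_{V\setminus A}$, acyclicity implies that exactly one $x_A$ solves these equations. The observational distribution $P$ and the factors $Q_A$ therefore satisfy
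$$P(x)=\prod_S Q_S(x),\qquad \sum_{x\in[K]^n}Q_A(x)=K^{n-|A|}.\tag{1}$$

## 3. Minimax Sample Complexity

Fix a treatment vertex $\tau$. Let $P^*$ denote the distribution of $X$ after we replace $f_\tau$ by a constant, say $1$. Note that $P^*\in\mathcal P$. Let $S_*$ be the c-component of $\tau$, and let $W$ consist of $S_*$ and its observed parents. We use the two assumptions of Bhattacharyya et al. (2020).

**Assumption 1.** No child of $\tau$ lies in $S_*$.

**Assumption 2.** $P(X_W=w)\ge\alpha$ for every $w$.

The first is necessary and sufficient for identifying $P^*$ (Tian and Pearl, 2002). The second forces $\alpha\le1/K$.

A learner receives the graph and independent samples from $P$. It must return a distribution within total variation distance $\varepsilon$ of its target with probability at least $2/3$. Let $N_{\rm obs}$ be the smallest worst-case sample size when the target is $P$. Let $N_{\rm do}$ be the same quantity when the target is $P^*$ and both assumptions hold.

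Write $M=K^d$ and $s=n/\varepsilon^2$, and define
$$U=\min\big\{K^kMs,\ (1+(K-1)M)^k\big\},$$
$$\Phi=(K-1)M\sum_{t=0}^{k-1}\binom{k-1}{t}(K-1)^t\min\{M^t,s\}.$$
The symbols $\widetilde O$ and $\widetilde\Omega$ hide fixed polynomials in $k$, $d$ and $\log(Kn/(\alpha\varepsilon))$, with $\alpha=1$ in the observational case. These factors are polylogarithmic in the bounds themselves.

**Theorem 1.** *For all parameters with $\varepsilon\in(0,1)$,*
$$N_{\rm obs}=\widetilde O(sU),\qquad N_{\rm do}=\widetilde O(sU/\alpha).$$
*There are absolute constants $C_0,\varepsilon_0>0$ such that, whenever $n\ge C_0kd$, $\varepsilon\le\varepsilon_0$ and $\alpha\le1/K$,*
$$N_{\rm obs}=\widetilde\Omega(s\Phi),\qquad N_{\rm do}=\widetilde\Omega(s\Phi/\alpha).$$

**Proposition 1.** *We always have $\Phi\ge(1-1/K)^kU$. If $s\le M^{(k-1)/2}$ or $s\ge M^{k-1}$, then $\Phi\ge U/4$.*

All proofs appear in Appendix 9.3. For fixed $k$, and more generally for $k=O(K)$, these results give
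$$N_{\rm do}=\widetilde\Theta\left(\frac1\alpha\min\left\{\frac{K^{k+d}\,n^2}{\varepsilon^4},\ \frac{K^{k(d+1)}\,n}{\varepsilon^2}\right\}\right).$$
For arbitrary $k$, our bounds match outside the window $M^{(k-1)/2}<s<M^{k-1}$. Inside it, they leave a factor of at most $(K/(K-1))^k$ unresolved.

Two consequences do not depend on the window. First, for inverse-polynomial $\alpha$ and $\varepsilon$, polynomially many samples suffice exactly when $(k+d)\log K=O(\log n)$. Second, no bound of the form $K^{O(k+d)}s^{2-\delta}/\alpha$ holds for any $\delta>0$. To see the latter, let $k=d$ grow and take $s=M^{(k-1)/2}$.

## 4. Response Functions & Covers

The joint table of a c-component can have $K^{kd}$ rows, but one draw of its response functions has at most $kK^d$ entries. A modest number of draws suffices, no matter how many parents the component has.

**Lemma 1.** *Let $r=\lceil K^ks\rceil$. Every $P\in\mathcal P$ is within total variation distance $\varepsilon$ of a model with the same DAG in which the tuples $F_S$ are independent and each is uniform on a list of $r$ values.*

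The errors of different components add in $\chi^2$ divergence, which keeps $r$ linear in $n$. We can now count the lists. When $\varepsilon$ is very small, counting dimensions is cheaper. The better of the two counts gives the following result.

**Lemma 2.** *There is a finite set $\mathcal N_\varepsilon$ of distributions with $\log|\mathcal N_\varepsilon|=\widetilde O(nU)$ such that every member of $\mathcal P$ lies within total variation distance $\varepsilon$ of $\mathcal N_\varepsilon$.*

## 5. Simulating & Selecting

A cover lets us learn any member of $\mathcal P$ from its own samples. We have no samples from $P^*$, but we can simulate them.

**Lemma 3.** *Under Assumptions 1 and 2, $O(k^2m\alpha^{-1}\log(2/\alpha))$ samples from $P$ can be converted in polynomial time into $m$ vectors whose joint law is within total variation distance $1/20$ of $(P^*)^{\otimes m}$.*

The lemma rests on the fact that $P^*$ and $P$ have the same conditional distributions given $X_W$, whenever $X_\tau=1$. This leads to the following procedure.

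**Algorithm 1: Simulate and Select**

1. Estimate the marginal of $P^*$ on $W$ by $\widehat\pi$, using Equation (3) in the Appendix.
2. Repeat $m=\widetilde O(sU)$ times: draw $w\sim\widehat\pi$ and keep the next fresh observation with $X_W=w$.
3. Return the minimum distance estimate in $\mathcal N_{\varepsilon/4}$ for the kept observations.

To learn $P$, we apply Step 3 directly to the data. The cover ranges over all graphs, so the algorithm needs only $S_*$, $W$ and the order of the vertices in $W$. It needs no graphical information when the target is $P$.

## 6. Hard Instances

Lemma 1 uses more response functions as the accuracy increases. We next show that the model class really does grow at this rate.

Consider two confounded variables. Their latent parent is a random table $F$ of $J$ signs. The first variable reads an observed address $Y$ and reports $F(Y)$. The second sees the whole table but not the address. It can bias its output in proportion to $J^{-1/2}\sum_j\theta_jF(j)$, for any signs $\theta_j$.

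The correlation of the two outputs at address $j$ is then of order $\theta_j/\sqrt J$. Confounding thus creates $J$ free parameters at amplitude $J^{-1/2}$. Across $n$ variables, amplitudes down to $s^{-1/2}$ matter, so $J$ can be nearly as large as $s$. We extend this construction to a star on $k$ vertices.

**Lemma 4.** *Under the lower bound conditions of Theorem 1, there are a distribution $P_0$ and models indexed by $\theta\in\Theta$, all on one graph and satisfying Assumptions 1 and 2, such that:*

- *(a) $\log|\Theta|\ge10$ and $\log|\Theta|=\widetilde\Omega(n\Phi)$;*
- *(b) $\mathrm{TV}(P^*_\theta,P^*_{\theta'})>2\varepsilon$ whenever $\theta\ne\theta'$;*
- *(c) $\mathrm{KL}(P_\theta\|P_0)=O(\alpha\varepsilon^2)$.*

*Without Assumption 2, there is also such a family with $P_\theta=P_\theta^*$ and with $\alpha$ replaced by $1$ in (c).*

## 7. Statistical & Computational Exponents

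Algorithm 1 searches a set that is exponentially large in $K^d$. We call a learner *efficient* if it runs in time $\mathrm{poly}(n,K^{kd},1/\alpha,1/\varepsilon)$ and returns a distribution whose probabilities can be evaluated within the same time. The algorithm of Bhattacharyya et al. (2020) is efficient in this sense.

**Theorem 2.** *An efficient learner estimates $P$ from $O(s^4K^{3k}K^{d\lceil k/2\rceil})$ samples. Under Assumptions 1 and 2, an efficient learner estimates $P^*$ from $\widetilde O(s^4K^{3k}K^{d\lceil k/2\rceil}/\alpha)$ samples. Both outputs can also be sampled efficiently.*

The learner splits each c-component in half and maximizes the likelihood over a semidefinite relaxation. Improving its exponent would break a well-studied problem (Feige, 2002; Alekhnovich, 2003; Feldman et al., 2015).

**Assumption 3 (noisy $k$-XOR).** Fix $k\ge3$. An equation consists of a uniform $k$-subset $I\subseteq[M']$ and a binary label. In the planted case, the label is $\bigoplus_{j\in I}\sigma_j\oplus e$, for a uniform secret $\sigma\in\{0,1\}^{M'}$ and independent noise $e\sim\mathrm{Bernoulli}(1/4)$. In the null case, the label is uniform. For every $\delta>0$, every $\mathrm{poly}(M')$-time algorithm given $(M')^{k/2-\delta}$ equations has distinguishing advantage $o(1)$.

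**Theorem 3.** *Suppose Assumption 3 holds. Let $K=2$, $\varepsilon=1/10$, $\alpha=1/2$ and $n=k(d+1)+1$, with $d\to\infty$. For every $\delta>0$, no efficient learner estimates $P$ or $P^*$ from $O(2^{d(k/2-\delta)})$ samples.*

For these parameters, an unrestricted learner needs only $\widetilde O(2^d)$ samples. For even $k$, Theorems 2 and 3 place the efficient threshold at $2^{dk/2+o(d)}$.

## 8. Conclusion

Confounded components cost $K^{k+d}$ samples rather than $K^{kd}$, at the unavoidable price of a second factor of $n/\varepsilon^2$. Positivity costs a single factor of $1/\alpha$. The product $kd$ returns at very high accuracy and, under the noisy $k$-XOR hypothesis, for efficient algorithms. Two gaps remain: the factor $(K/(K-1))^k$ inside the window of Proposition 1, and the difference between $k/2$ and $\lceil k/2\rceil$ for odd $k$.

## 9. Appendix

### 9.1 Standard Tools

**Minimum distance estimation** (Devroye and Lugosi, 2001, Chapter 6). Let $\mathcal N$ be a finite set of distributions. From $O(\eta^{-2}\log(2|\mathcal N|))$ samples of any $P$, one can select $\widehat P\in\mathcal N$ such that, with probability at least $9/10$,
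$$\mathrm{TV}(P,\widehat P)\le3\min_{P'\in\mathcal N}\mathrm{TV}(P,P')+\eta.$$

**Fano's inequality.** Suppose that $N$ samples from $P_\theta$ identify every $\theta\in\Theta$ with probability at least $2/3$. Then, for any $P_0$,
$$N\max_\theta\mathrm{KL}(P_\theta\|P_0)+\log2\ge\tfrac23\log|\Theta|.$$

**The max-norm** (Srebro and Shraibman, 2005). Let $\|A\|_{\max}$ be the minimum of $\max_{i,j}\|u_i\|_2\|v_j\|_2$ over factorizations $A_{ij}=\langle u_i,v_j\rangle$. This is a norm, and it is computable by semidefinite programming. On any list of $m$ entries, its unit ball in $\mathbb R^{a\times a'}$ has Rademacher complexity $O(\sqrt{(a+a')/m})$.

### 9.2 Related Work

The closest results are those of Bhattacharyya et al. (2020, 2021), described in Section 1. Their dependence on $n$ and $\varepsilon$ is optimal up to logarithms when $K$, $k$ and $d$ are constants. Theorem 1 shows how it changes when these parameters grow. Acharya et al. (2018) prove that learning *all* interventional distributions takes $\Omega(K^{kd-2}\log n)$ distinct experiments. That task requires accuracy at every parent configuration, whereas ours weights each configuration by its probability.

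Rosset et al. (2018) and Zhang et al. (2022) reduce latent state spaces exactly, with bounds that grow with the number of parent configurations. Lemma 1 is approximate and is an instance of Maurey's empirical method (Pisier, 1981). Resampling latent variables also underlies the convergence analysis of Navascués and Wolfe (2020). The dimension count in Lemma 2 is the usual one for Bell polytopes (Pironio, 2005). Equations (1) and (3) are due to Tian and Pearl (2002).

Completion problems show analogous behavior. Rates of order $\varepsilon^{-4}$ occur for matrices of bounded max-norm (Cai and Zhou, 2016). Bounded low-rank tensors can be completed from a number of entries linear in the side length (Ghadermarzy et al., 2019), while efficient completion meets the $k$-XOR barrier (Barak and Moitra, 2016). These results concern entrywise error for one array. Our lower bound must instead realize its perturbations through valid mechanisms with pairwise confounders, and separate the resulting joint distributions in total variation. The amplitude $J^{-1/2}$ in Section 6 is familiar from random access codes (Ambainis et al., 2008). The use of noisy parities against evaluators goes back to Kearns et al. (1994).

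### 9.3 Proofs

#### Proposition 1 (comparing the bounds)

*Proof.* Since $1+(K-1)M\le KM$, we have $U\le K^kM\min\{s,M^{k-1}\}$. The term $t=k-1$ of $\Phi$ equals $(K-1)^kM\min\{s,M^{k-1}\}$. This gives the first claim.

If $s\ge M^{k-1}$, then $\Phi=(K-1)M(1+(K-1)M)^{k-1}\ge U/2$.

Finally, write $\Phi=(K-1)MK^{k-1}\,\mathbb E\min\{M^B,s\}$ with $B\sim\mathrm{Binomial}(k-1,1-1/K)$. We have $\Pr[B\ge(k-1)/2]\ge1/2$. Hence $s\le M^{(k-1)/2}$ implies $\Phi\ge K^kMs/4\ge U/4$. ∎

#### Lemma 1 (short lists of response functions)

*Proof.* Independently for each c-component $S$, draw $r$ independent copies of $F_S$ and replace its law by their empirical law. Call the resulting factors $Q'_S$ and the resulting distribution $P'$.

Each $Q'_S(x)$ is an average of $r$ independent Bernoulli variables with mean $Q_S(x)$. Thus
$$\mathbb E\,Q_S'(x)^2\le Q_S(x)\big(Q_S(x)+1/r\big).$$
Almost surely, $P'$ vanishes wherever $P$ does. Independence across components gives
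$$1+\mathbb E\,\chi^2(P'\|P)=\sum_{x:P(x)>0}\frac{\mathbb E\,P'(x)^2}{P(x)}\le\sum_x\prod_S\big(Q_S(x)+1/r\big).$$

Expand the product. Consider the term that takes $1/r$ from a collection $\mathcal J$ of components. Its remaining factors multiply to $Q_A$, where $A$ is the union of the other components. By (1), this term sums over $x$ to $\prod_{S\in\mathcal J}(K^{|S|}/r)$. Therefore
$$1+\mathbb E\,\chi^2(P'\|P)\le\prod_S\big(1+K^{|S|}/r\big)\le e^{nK^k/r}\le e^{\varepsilon^2}\le1+2\varepsilon^2.$$
Some draw has $\chi^2(P'\|P)\le2\varepsilon^2$. The claim follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

#### Lemma 2 (the cover)

*Proof.* There are at most $(n+1)^{n(d+1)}$ choices of a DAG and a partition into components. The logarithm of this number is $\widetilde O(n)$, so we may fix one choice. We give two covers and keep the smaller.

*First cover.* A model from Lemma 1 is specified by $r$ response functions per vertex. Each function has at most $K^M$ possible values. The logarithm of the number of such models is at most $nrM\log K=\widetilde O(nK^kMs)$.

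*Second cover.* Regard the indicators $\mathbf 1[F_i(y)=a]$ as functions of $F_i$. They sum to one over $a$ for each $y$, so they span a space of dimension at most $1+(K-1)M$. Their products over $i\in S$ span a space of dimension at most $H=(1+(K-1)M)^k$.

Every entry of $Q_S$ is the expectation of such a product. The array $Q_S$ is therefore a fixed linear function of at most $H$ expectations. Consequently, all possible arrays lie in the sup-norm unit ball of a space of dimension at most $H$. A maximal $\eta$-separated set of them is an $\eta$-cover, and it has at most $(3/\eta)^H$ elements by the volume argument.

Replace the factors of $P$ by elements of these covers, one at a time. Every intermediate product is a valid model. By (1), each replacement changes it by at most $\eta K^k$ in $\ell_1$. Taking $\eta=\varepsilon/(nK^k)$ gives a cover whose size has logarithm at most $nH\log(3nK^k/\varepsilon)=\widetilde O(nH)$. ∎

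#### Lemma 3 (simulating the intervention)

*Proof.* Write $S=S_*$. The factor $Q_S$ depends only on $x_W$, and it is positive by Assumption 2 and (1).

For $i\in S$, the marginal of $P$ on $[i]$ equals $Q_{S\cap[i]}Q_{[i]\setminus S}$. Hence
$$P(x_{[i]})=P(x_{[i-1]})\,\frac{Q_{S\cap[i]}(x)}{Q_{S\cap[i-1]}(x)}.$$
The denominator is at least $Q_S(x)>0$, and the ratio depends only on $x_{W\cap[i]}$. Summing out the coordinates outside $W$ shows that the ratio equals $P(x_i\mid x_{W\cap[i-1]})$.

By Assumption 1, $Q_{S\setminus\{\tau\}}$ is the sum of $Q_S$ over $x_\tau$. Let $w^a$ denote $w$ with coordinate $\tau$ set to $a$. When $x_\tau=1$, we have $P^*=Q_{S\setminus\{\tau\}}Q_{V\setminus S}$ and $P=Q_SQ_{V\setminus S}$. It follows that
$$P^*(x)=\pi(x_W)\,P(x\mid x_W),\tag{2}$$
where
$$\pi(w)=\mathbf 1[w_\tau=1]\,P(w)\,\frac{\sum_aQ_S(w^a)}{Q_S(w)},\qquad Q_S(w)=\prod_{i\in S}P(w_i\mid w_{W\cap[i-1]}).\tag{3}$$

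Let $\eta=c/(k\sqrt m)$ for a small absolute constant $c$. The vector $X_W$ has at most $1/\alpha$ values, each with probability at least $\alpha$. By the Chernoff and union bounds, $O(\eta^{-2}\alpha^{-1}\log(2/\alpha))$ samples estimate all of these probabilities within a factor $1\pm\eta$, with probability at least $0.99$. All marginals inherit this accuracy.

Insert the estimates into (3) and normalize. The result $\widehat\pi$ is within a factor $1\pm O(k\eta)$ of $\pi$. For small $c$, this gives $\mathrm{KL}(\widehat\pi\|\pi)\le\chi^2(\widehat\pi\|\pi)\le10^{-3}/m$.

Step 2 of Algorithm 1 produces independent draws from $\widehat\pi(x_W)P(x\mid x_W)$. By (2) and Pinsker's inequality, their joint law is within $0.03$ of $(P^*)^{\otimes m}$. The step reads at most $m/\alpha$ observations in expectation. We stop it after $100m/\alpha$ observations, which interrupts it with probability at most $0.01$. The three errors sum to at most $1/20$. ∎

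#### Lemma 4 (the hard family)

*Proof.* Set
$$h=k-1,\quad b=\left\lfloor\frac{n-1}{k(d+1)}\right\rfloor,\quad \rho=\frac{10^5\varepsilon}{\sqrt b},\quad L=16\log\frac{23}{\rho},\quad s'=\frac1{2L\rho^2}.$$
Choose $C_0$ and $\varepsilon_0$ so that $b\ge100$ and $\rho\sqrt b\le1/20$. Then $1\le s'\le s$ and $s'=\widetilde\Omega(s)$.

**Step 1: table lengths.** For $J\in[M]^h$ and $T\subseteq[h]$, write $J_T=\prod_{i\in T}J_i$. Define
$$D=(M-1)\lfloor K/2\rfloor\sum_{T:\,J_T\le s'}(K-1)^{|T|}J_T.$$
We claim that some $J$ gives $D=\widetilde\Omega(\Phi)$.

Move from $(1,\dots,1)$ to $(M,\dots,M)$ by replacing one coordinate $J_i$ at a time with $\min\{2J_i,M\}$. This path visits at most $R=1+h\lceil\log_2M\rceil$ vectors. For each $T$, the last vector on the path with $J_T\le s'$ satisfies $J_T\ge\frac12\min\{M^{|T|},s'\}$. Averaging over the path therefore yields a vector with
$$D\ge\frac{(M-1)\lfloor K/2\rfloor}{2R}\sum_{T\subseteq[h]}(K-1)^{|T|}\min\{M^{|T|},s'\}=\widetilde\Omega(\Phi).$$
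Fix this $J$.

**Step 2: the graph.** The treatment has no observed parents and is unconfounded. It equals $1$ with probability $\alpha$ and is otherwise uniform on its remaining values. Then $W=\{\tau\}$, and both assumptions hold because $\alpha\le1/K$.

We form $b$ blocks of $k(d+1)$ variables and make any remaining variables constant. A block contains outputs $X_0,\dots,X_h$ and addresses $Y_0,\dots,Y_h$. Each address is a group of $d$ observed variables, whose joint value we identify with an element of $\{0,\dots,M-1\}$. Each member of a group has the treatment and the earlier members as parents. This has in-degree at most $d$ and permits any law for the address given $X_\tau$.

Let $Y_0$ be uniform on $\{1,\dots,M-1\}$ if $X_\tau=1$, and let $Y_0=0$ otherwise. For $i\ge1$, let $Y_i$ be uniform on a set $\mathcal Y_i$ of $J_i$ values. Let $F_i:\mathcal Y_i\to[K]$ be a uniform random table, and put $X_i=F_i(Y_i)$. The table $F_i$ is a latent parent of $X_i$ and $X_0$ only. It may equally be viewed as $J_i$ independent $K$-valued latent variables with these two children. The observed parents of $X_0$ are the members of $Y_0$.

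It remains to specify the mechanism of $X_0$. Let $\nu$ be the law of a block given $X_\tau=1$ when $X_0$ is independent and uniform. Under $\nu$, all addresses and outputs are independent and uniform on their ranges.

**Step 3: the mechanisms.** Let $\psi_1,\dots,\psi_{K-1}$ be a real orthonormal basis of the mean-zero functions under the uniform law on $[K]$. Then $\sum_a\psi_a(x)^2=K-1$ for every $x$. For $a\le\lfloor K/2\rfloor$, put
$$\omega_a(x)=\sqrt{K/2}\,\big(\mathbf 1[x=2a-1]-\mathbf 1[x=2a]\big).$$
These functions are orthonormal, have mean zero and satisfy $\sum_a\omega_a(x)^2\le\frac32\lfloor K/2\rfloor$.

An index $\gamma$ consists of:

- a set $T\subseteq[h]$ with $J_T\le s'$;
- a pair $(j_0,a_0)\in[M-1]\times[\lfloor K/2\rfloor]$;
- a pair $(j_i,a_i)\in\mathcal Y_i\times[K-1]$ for each $i\in T$.

There are $D$ indices. Define
$$\varphi_\gamma(y_0,x_0,F)=\sqrt{(M-1)J_T}\ \mathbf 1[y_0=j_0]\,\omega_{a_0}(x_0)\prod_{i\in T}\psi_{a_i}(F_i(j_i)),$$
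$$\xi_\gamma(y,x)=\sqrt{(M-1)J_T}\ \mathbf 1[y_0=j_0]\,\omega_{a_0}(x_0)\prod_{i\in T}\mathbf 1[y_i=j_i]\,\psi_{a_i}(x_i).$$
The functions $\xi_\gamma$ are orthonormal in $L^2(\nu)$.

Let $\mathcal A$ denote expectation over $F$ given $F_i(y_i)=x_i$ for all $i\ge1$. If $j_i\ne y_i$, then $F_i(j_i)$ remains uniform under this conditioning, so its factor averages to zero. Hence $\mathcal A\varphi_\gamma=\xi_\gamma$. Summing squares separately for each $T$ gives the pointwise bounds
$$\sum_\gamma\xi_\gamma^2\le\tfrac32D,\qquad\sum_\gamma\varphi_\gamma^2\le\tfrac32s'D.\tag{4}$$

For $\theta\in\{\pm1\}^{b\times D}$ and each block $l\in[b]$, put
$$\beta_l=\frac{\rho}{\sqrt D}\sum_\gamma\theta_{l\gamma}\varphi_\gamma,\qquad g_l=\mathcal A\beta_l=\frac\rho{\sqrt D}\sum_\gamma\theta_{l\gamma}\xi_\gamma.$$
Let $\widehat\beta_l$ be $\beta_l$ clipped to $[-1,1]$. In block $l$, set
$$\Pr[X_0=x_0\mid y_0,F]=\frac{1+\widehat\beta_l(y_0,x_0,F)}K.$$
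This is a valid mechanism. Indeed, $\beta_l$ takes opposite values at $2a-1$ and $2a$ and vanishes at any unpaired value, and clipping preserves both properties.

Given $X_\tau=1$, the blocks are independent. Block $l$ has density $1+\widehat g_l$ with respect to $\nu$, where $\widehat g_l=\mathcal A\widehat\beta_l$ has mean zero. Given $X_\tau\ne1$, we have $Y_0=0$ and $\beta_l=0$, so the law does not depend on $\theta$.

**Step 4: controlling the clipping.** Draw $\theta$ uniformly. At each point, $g_l$ and $\beta_l$ are Rademacher sums. By (4), their variances are at most $\frac32\rho^2$ and $1/L$, respectively. Thus $\mathbb E_\theta\, g_l^4\le\frac{27}4\rho^4$. The Cauchy–Schwarz, Khintchine and Hoeffding inequalities give
$$\mathbb E_\theta(\beta_l-\widehat\beta_l)^4\le\big(\mathbb E_\theta\beta_l^8\big)^{1/2}\Pr[|\beta_l|>1]^{1/2}\le15e^{-L/4}\le\tfrac14(\rho/8)^4.$$
By Jensen's inequality, the same bound holds for $\mathbb E_\theta(g_l-\widehat g_l)^4$.

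For a tuple $u=(u_1,\dots,u_b)$ of functions, write $[u]_p=(b^{-1}\sum_l\mathbb E_\nu|u_l|^p)^{1/p}$. By Markov's inequality, at least half of all $\theta$ satisfy both $[g]_4^4\le27\rho^4$ and $[g-\widehat g]_4\le\rho/8$. Call these $\theta$ good. A good $\theta$ has $[\widehat g]_4\le3\rho$.

A Hamming ball of radius $bD/4$ contains at most a fraction $e^{-bD/8}$ of the cube. Greedy selection therefore gives a set $\Theta$ of good points with pairwise distances at least $bD/4$ and $|\Theta|\ge\frac12e^{bD/8}$. Since $b\ge100$ and $b=\widetilde\Omega(n)$, this proves (a).

**Step 5: separation.** Take distinct $\theta,\theta'\in\Theta$, and mark the functions of $\theta'$ with primes. Orthonormality gives $[g-g']_2\ge\rho$. With $\delta_l=\widehat g_l-\widehat g_l'$, we obtain
$$[\delta]_2\ge\rho/2,\qquad[\delta]_4\le6\rho.$$

The interventional densities with respect to $\nu^{\otimes b}$ are $p=\prod_l(1+\widehat g_l)$ and $p'=\prod_l(1+\widehat g'_l)$. All norms and expectations below refer to $\nu^{\otimes b}$. Independence gives
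$$\|p-1\|_2^2\le e^{9b\rho^2}-1\le18b\rho^2,\tag{5}$$
and likewise for $p'$. Hence $\|p-p'\|_2\le9\rho\sqrt b$.

Let $Z=\sum_l\delta_l$. Its terms are independent and centered, so
$$\mathbb E[Z(p-p')]=\sum_l\mathbb E\delta_l^2\ge\frac{b\rho^2}4,\qquad \mathbb EZ^4\le\sum_l\mathbb E\delta_l^4+3\Big(\sum_l\mathbb E\delta_l^2\Big)^2\le4b^2(6\rho)^4.$$
Two applications of Cauchy–Schwarz give
$$\big(\mathbb E[Z(p-p')]\big)^2\le\|p-p'\|_1\,(\mathbb EZ^4)^{1/2}\,\|p-p'\|_2.$$
Therefore $\mathrm{TV}(P^*_\theta,P^*_{\theta'})=\frac12\|p-p'\|_1\ge\rho\sqrt b/20736>2\varepsilon$. This proves (b).

**Step 6: information.** Let $P_0$ be the observational distribution when every $\beta_l$ is zero. It differs from $P_\theta$ only conditionally on $X_\tau=1$. By (5),
$$\mathrm{KL}(P_\theta\|P_0)\le\alpha\|p-1\|_2^2\le18\alpha b\rho^2=O(\alpha\varepsilon^2).$$
This proves (c). Setting $X_\tau\equiv1$ proves the final claim. ∎

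#### Theorem 1 (the minimax bounds)

*Proof.* Apply minimum distance estimation to $\mathcal N_{\varepsilon/4}$ with $\eta=\varepsilon/4$. By Lemma 2, it learns any member of $\mathcal P$ to accuracy $\varepsilon$, with probability at least $9/10$, from $m=\widetilde O(nU/\varepsilon^2)=\widetilde O(sU)$ samples. This bounds $N_{\rm obs}$.

Since $P^*\in\mathcal P$, we can run the same estimator on the output of Lemma 3. It uses $\widetilde O(m/\alpha)$ observations and succeeds with probability at least $9/10-1/20$. This bounds $N_{\rm do}$.

For the lower bounds, run a learner on the family of Lemma 4. By (b), a successful estimate identifies $\theta$. Fano's inequality with (a) and (c) gives $N_{\rm do}=\widetilde\Omega(n\Phi/(\alpha\varepsilon^2))$. The final claim of Lemma 4 gives the bound on $N_{\rm obs}$ in the same way. ∎

#### Theorem 2 (the efficient learner)

*Proof.* By Lemma 3, it suffices to learn $P\in\mathcal P$ from its own samples with probability at least $9/10$.

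Consider a c-component $S=\{i_1<\dots<i_\kappa\}$. Treat the parent configurations $y_l\in[K]^{\mathrm{pa}(i_l)}$ as separate arguments, even when the parent sets overlap or meet $S$. Define
$$q_S(x\mid y)=\Pr[F_{i_l}(y_l)=x_l\text{ for }l=1,\dots,\kappa].$$
Substituting the actual parent values recovers $Q_S$. The array $q_S$ has two properties.

- (i) For each $l\in\{0,\dots,\kappa\}$, its sum over $x_{l+1},\dots,x_\kappa$ does not depend on $y_{l+1},\dots,y_\kappa$. For $l=0$, the sum is $1$.
- (ii) Arrange it as a matrix with rows indexed by $(x_l,y_l)_{l\le\lceil\kappa/2\rceil}$ and columns indexed by the remaining pairs. This matrix is a mixture of outer products of $0/1$ vectors, so its max-norm is at most $1$. Each side has length at most $(KM)^{\lceil k/2\rceil}$.

Put $\lambda=1/(4s)$. Let $\mathcal C_S$ be the convex set of arrays that satisfy (i), have max-norm at most $2$ and have all entries at least $\lambda K^{-k}$. It contains the smoothed array $q_S^0=(1-\lambda)q_S+\lambda K^{-\kappa}$.

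Each observation selects one entry of $q$, and we charge it the negative logarithm of that entry. Let $\widehat q_S\in\mathcal C_S$ minimize the average loss up to an additive $\lambda$. This is a bounded convex program with at most $(KM)^k$ variables. Within the affine space (i), the feasible set contains a ball of radius $K^{-O(kd)}$ around the constant array $K^{-\kappa}$. The ellipsoid method therefore finds $\widehat q_S$ in polynomial time (Grötschel et al., 1988).

By (i) and positivity, $\widehat q_S$ is a product of conditional distributions $\widehat q_S(x_l\mid x_{<l},y_{\le l})$. After we substitute the parent values, each of them conditions only on earlier vertices. Hence $\widehat P=\prod_S\widehat q_S$ is a distribution that we can evaluate and sample efficiently.

The loss is $K^k/\lambda$-Lipschitz in the selected entry. Let $\Delta_S$ be the largest absolute difference between empirical and expected loss over $\mathcal C_S$. For $m$ samples, symmetrization, contraction and the max-norm bound of Appendix 9.1 give
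$$\mathbb E\Delta_S=O\Big(sK^k\sqrt{(KM)^{\lceil k/2\rceil}/m}\Big).$$
Take $m=Cs^4K^{3k}M^{\lceil k/2\rceil}$ with $C$ large. Markov's inequality then gives $\sum_S\Delta_S\le\varepsilon^2/8$ with probability at least $9/10$.

The expected loss of $q_S^0$ exceeds that of $q_S$ by at most $-\log(1-\lambda)\le2\lambda$. On the event above,
$$\mathrm{KL}(P\|\widehat P)=\sum_S\mathbb E_P\log\frac{q_S}{\widehat q_S}\le\sum_S(3\lambda+2\Delta_S)\le\varepsilon^2.$$
Pinsker's inequality completes the proof. ∎

#### Theorem 3 (the computational lower bound)

*Proof.* Suppose that such a learner exists. We may assume $\delta<k/2$. Let $M=2^d$, and take a noisy $k$-XOR instance on $M'=kM$ variables.

Split the variables into $k$ equal parts, and keep the equations with one variable in each part. Each equation is kept with probability at least $k!/k^k$. A kept equation has a uniform address $y\in[M]^k$. In the planted case, its label is $\bigoplus_i\sigma_i(y_i)\oplus e$, where $\sigma_i$ is the restriction of the secret to part $i$.

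From each kept equation, draw $x\in\{0,1\}^k$ uniformly among the vectors whose parity equals the label. Encode each $y_i$ by $d$ bits, and add an independent uniform treatment bit.

In the planted case, the result is a sample from the following causal model. The address bits are uniform roots. The latent bits $u_1,\dots,u_{k-1}$ are uniform, $u_0=u_k=0$, and
$$X_i=\sigma_i(Y_i)\oplus u_{i-1}\oplus u_i,$$
with the private noise $e$ added to $X_k$. Indeed, given the addresses, $X_1,\dots,X_{k-1}$ are uniform and independent of the total parity, which equals the label. This model has in-degree $d$ and c-components of size at most $k$. Its treatment is isolated, so both assumptions hold with $\alpha=1/2$. Moreover, $P$ and $P^*$ give the same law to $(Y,X)$.

Run the learner within its time bound, and sum the treatment out of its output $\widehat P$. Given $y$, predict the parity that has the larger mass under $\widehat P(y,\cdot)$. This takes $O(2^k)$ evaluations. If the learner or the evaluator fails to return a value in time, predict $0$.

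In the planted case, $\widehat P$ is within $\varepsilon$ of the true law with probability at least $2/3$. Our rule is optimal under $\widehat P$, so its true error is then at most $1/4+2\varepsilon=0.45$. In the null case, every rule has error $1/2$ on a fresh equation. A constant number of fresh equations therefore distinguishes the two cases with constant advantage.

The reduction runs in time $\mathrm{poly}(M')$. It uses $O(M^{k/2-\delta})$ equations, which is at most $(M')^{k/2-\delta/2}$ for large $d$. This contradicts Assumption 3. ∎
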